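\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Slack}{\mathrm{Slack}}

\title{A Cube-Root Confidence Bound for the Empirical Best Arm\\ in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{\textit{Abstract.}}\end{center}
The confidence ellipsoid of a $d$-dimensional linear bandit locates the mean reward of the empirical best arm only to within $\sqrt d$ standard errors. We show that for a fixed design, Gaussian noise and an arbitrary arm set, about $d^{1/3}$ standard errors suffice. The bound needs no fresh samples, leaves the recommended arm unchanged, and is computed with $O(\log d)$ linear maximisations over the arms. More generally, suppose that the arms form groups of total dimension $D$, and that the empirical best arm of each group is reported at sample sizes that grow by a factor of at least $1+1/B$. We prove that the optimal confidence radius at level $\delta$ is $\min\{\sqrt D,\,(D/\delta)^{1/3}+(BD/\delta)^{1/4}\}$, up to logarithmic factors. The lower bound applies to every estimator. For a single group, the radius $\sqrt d$ can be improved if and only if $\delta$ exceeds $d^{-1/2}+B/d$, again up to a logarithmic factor.

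\section{Introduction}

An experimenter takes noisy measurements of a linear function, selects the point of a given set at which the fitted function is largest, and wants to know the true value there. In a linear bandit, this value is the mean reward of the empirical best arm, which we call the \emph{leader}. In statistics the question is known as inference on winners \citep{akm}, and in optimisation as the estimation of out-of-sample performance \citep{ito,gupta}. The difficulty is that the leader is selected partly for its noise. If the arms are the vertices of a $d$-dimensional cube, the design is isotropic and the parameter is zero, then least squares overestimates the leader's reward by about $\sqrt{2d/\pi}$ standard errors.

Our starting point is the GLUCB algorithm of \citet{zaki}. It follows the leader from round to round, and judges it by the confidence ellipsoid of \citet{abbasi}, whose squared radius is of order $d$. \citet{zaki} trace the extra factor $d$ in their guarantees to the generality of this concentration bound, and expect that it can be improved. The ellipsoid protects against three things at once: the pulls depend on the data, the arm under scrutiny depends on the data, and the bound is consulted in every round. The first alone can cost $\sqrt d$ standard errors \citep{khamaru,lattimore}. This paper studies the cost of the other two.

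There are three established ways to handle a selected arm. (i) Simultaneous bounds cover all $K$ arms at once, by a union bound \citep{soare,fiez} or a Gaussian width \citep{berk,katz}. Their radius reaches $\sqrt d$ when $K$ is exponential in $d$. (ii) Conditional intervals \citep{fithian} account for the selection event, but can have infinite expected length \citep{kivaranovic}. The hybrid and local methods of \citet{akm} and \citet{zrnic} are shorter than simultaneous bounds on favourable instances. We know of no worst-case guarantee below $\sqrt d$ for them. (iii) Splitting or randomising the data \citep{tian} gives a constant radius, but for a different arm, chosen with less information. One could also pull the leader again. Our question is what the data that selected it can certify.

The closest work is that of \citet{ito} and \citet{gupta}. They estimate the leader's bias by solving the optimisation problem again with more noise and taking a finite difference of the optimal values. Our algorithm builds on this idea. The former paper proves asymptotic unbiasedness, and the error bounds of the latter require stable solutions or a weakly coupled feasible set. We obtain finite-sample confidence bounds for every arm set, including those for which a tiny perturbation changes the leader completely. The target should be distinguished from the reward of the \emph{truly} best arm \citep{optval}. For the cube that reward is an $\ell_1$ norm, and no estimator of it gains more than a logarithmic factor over least squares \citep{cailow}.

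\textbf{Our contributions and organization.} Section~\ref{sec:alg} introduces the \emph{Re-optimised Lower Confidence Bound} (RLCB). Section~\ref{sec:analysis} shows that it is a valid lower bound on the leader's reward, and that its slack is of order $(d\log(d/\delta))^{1/3}$ standard errors. We then treat several groups of arms and repeated inspection, and prove that RLCB attains the minimax radius up to logarithmic factors. For one group we identify when the factor $d$ can be improved at all. We do not determine the exact exponent for one group at constant $\delta$, which we place between $1/6$ and $1/3$. All proofs are in the Appendix.

\section{Problem Statement and Notation}

Let $\X\subset\R^d$ be a finite set of arms. A pull of $x$ returns ${\theta^*}^Tx$ plus independent $\mathcal N(0,1)$ noise, where $\theta^*\in\R^d$ is unknown. Write $\norm{x}_A=\sqrt{x^TAx}$. The agent repeats a fixed \emph{cycle} of pulls whose Gram matrix $V=\sum xx^T$ is invertible. After $t$ cycles, the least squares estimate is $\theta_t\sim\mathcal N(\theta^*,(tV)^{-1})$.

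We are given \emph{groups} $\X_1,\dots,\X_m\subseteq\X$. Let $d_i\ge1$ be the dimension of the span of $\X_i$, and let $D=\sum_id_i$. The ordinary linear bandit has $m=1$ and $D=d$. Several bandits run side by side, as in \citet{gabillon}, have independent spans, and again $D=d$. For group $i$, define
\[
F_i(\theta)=\max_{x\in\X_i}\theta^Tx,\qquad
h_{i,t}\in\operatorname*{argmax}_{x\in\X_i}\theta_t^Tx,\qquad
\mu_{i,t}={\theta^*}^Th_{i,t},\qquad
\sigma_{i,t}=\max_{x\in\X_i}\norm{x}_{(tV)^{-1}}.
\]
Thus $h_{i,t}$ is the leader, $\mu_{i,t}$ is its mean reward, and $\sigma_{i,t}$ is the largest standard error in the group.

The data are inspected at fixed \emph{looks} $t_1<\dots<t_N$, where $t_{b+1}\ge(1+1/B)t_b$ for an integer $B\ge1$. A single look, or a doubling schedule, has $B=1$. A look after each of the first $T$ cycles has $B=T$. At each look $t$, a \emph{reporting rule} outputs estimates $\hat\mu_{i,t}$. It may be randomised, and may use the arms, the groups and all rewards seen so far. It has \emph{radius} $\beta$ at level $\delta\in(0,1)$ if, for every $\theta^*$,
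\[
\Prob\big\{|\hat\mu_{i,t}-\mu_{i,t}|\le\beta\,\sigma_{i,t}\ \text{ for all groups $i$ and all looks $t$}\big\}\ge1-\delta .
\]
Throughout, $\ell=\log(6DN/\delta)$. Table~\ref{tab} compares the available radii.

\begin{table}[h]
\caption{Worst-case radius for one group and one look. Constants and factors logarithmic in $d$ and $1/\delta$ are omitted.}
\label{tab}
\centering
\begin{tabular}{l|c}
\toprule
\textbf{Method} & \textbf{Radius}\\
\hline
Confidence ellipsoid \citep{abbasi,zaki} & $\sqrt d$\\
Simultaneous bounds \citep{berk,soare,katz} & $\min\{\sqrt{\log K},\sqrt d\}$\\
RLCB (this paper) & $\min\{(d/\delta)^{1/3},\sqrt d\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The RLCB Algorithm}\label{sec:alg}

We first bound the leader's bias by a quantity that depends on $\theta^*$, then show how to estimate that quantity, and finally state the algorithm. Fix a group and a look, and drop both indices from $F,h,\mu,\sigma$. Let
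\[
\xi=\theta_t-\theta^*,\qquad W=\xi^Th,\qquad\text{so that}\qquad \mu=\theta_t^Th-W .
\]
The task is to estimate $W$, the amount by which the data flatter the leader.

\subsection{Ingredients of the RLCB algorithm}

If the realised error $\xi$ were magnified slightly, the optimal value would grow at rate $W$. This suggests the following definition.

\begin{definition}[Slope]
For $\eta\in(0,1]$, the slope at scale $\eta$ is
\[
Q_\eta=\frac{F(\theta^*+(1+\eta)\xi)-F(\theta^*+\xi)}{\eta}.
\]
\end{definition}

The agent cannot magnify $\xi$, which it does not know. It can, however, add independent noise that brings the variance to the same level. Draw $Z\sim\mathcal N(0,(tV)^{-1})$ independently of the data, and put
\begin{equation}\label{eq:Qhat}
\widehat Q_\eta=\frac{F\big(\theta_t+\sqrt{2\eta+\eta^2}\,Z\big)-F(\theta_t)}{\eta}.
\end{equation}
Equality of the variances only shows that $\widehat Q_\eta$ and $Q_\eta$ have the same mean. In fact they are close for the realised $\xi$, with an error that does not depend on the dimension.

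\begin{proposition}\label{prop}
For every $\eta\in(0,1]$ we have $W\le Q_\eta$ and
$\Prob\big\{|\widehat Q_\eta-Q_\eta|>3\sigma\sqrt{\ell/\eta}\big\}\le2e^{-\ell}$.
\end{proposition}

Every scale therefore gives an upper confidence bound on $W$. The algorithm keeps the smallest of these and of the bound given by the ellipsoid, so it needs no tuning.

\begin{algorithm}[h]
\caption{\textbf{RLCB (Re-optimised Lower Confidence Bound)}, for group $i$ at look $t$}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_t,\ V,\ d_i,\ \sigma=\sigma_{i,t},\ \ell$.
\State $h\leftarrow\operatorname*{argmax}_{x\in\X_i}\theta_t^Tx$ \Comment{The leader}
\State $U\leftarrow\sigma(\sqrt{d_i}+\sqrt{2\ell})$ \Comment{Ellipsoid bound on $W$}
\State Draw $Z\sim\mathcal N(0,(tV)^{-1})$.
\For{$\eta\in\mathcal H_i:=\{2^{-j}:j=0,1,\dots,\lceil\log_2d_i\rceil\}$}
\State Compute $\widehat Q_\eta$ from \eqref{eq:Qhat}. \Comment{One linear maximisation}
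\State $U\leftarrow\min\{U,\ \widehat Q_\eta+3\sigma\sqrt{\ell/\eta}\}$
\EndFor
\State \Return $L_{i,t}=\theta_t^Th-U$.
\end{algorithmic}
\end{algorithm}

As a reporting rule, RLCB outputs $\hat\mu_{i,t}=L_{i,t}$. We measure its accuracy by
\[
\Slack_{i,t}=(\mu_{i,t}-L_{i,t})/\sigma_{i,t}.
\]

\section{Analysis of RLCB}\label{sec:analysis}

Our first result says that the lower bound is valid, and that it performs as well as the best scale. We have not optimised any constants.

\begin{theorem}\label{thm:valid}
There is an event $\G$ of probability at least $1-\delta/2$ on which, for all groups and looks,
\[
0\le\Slack_{i,t}\le\min\left\{2\sqrt{d_i}+2\sqrt{2\ell},\ \
\min_{\eta\in\mathcal H_i}\Big[\frac{Q_\eta-W}{\sigma_{i,t}}+6\sqrt{\ell/\eta}\Big]\right\}.
\]
\end{theorem}

For example, if doubling the error $\xi$ would not change the leader, then $Q_1=W$ and the slack is at most $6\sqrt\ell$. In general, $Q_\eta-W$ measures how much the convex function $F$ bends along the ray from $\theta^*$ through $\theta_t$, just beyond $\theta_t$. The total bending along a ray is bounded, and the position of $\theta_t$ on its ray is random. This gives the key lemma.

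\begin{lemma}\label{lem:bend}
Fix a group $i$ and $\eta\in(0,1]$, and let $\Gamma_t=(Q_\eta-W)/\sigma_{i,t}$, evaluated at look $t$. Then
\[
\E[\Gamma_t]\le2\eta d_i\quad\text{for every look $t$},\qquad\text{and}\qquad
\sum_{b=1}^N\E[\Gamma_{t_b}]\le2\eta\big(d_i+3B\sqrt{d_i}\big).
\]
\end{lemma}

The second bound depends on the spacing of the looks, and not on their number.

\subsection{One group of arms}

Balancing $\eta d_i$ against $\sqrt{\ell/\eta}$ produces the cube root.

\begin{theorem}\label{thm:one}
For every arm set, every $\theta^*$ and every group $i$:
\begin{itemize}
\item[(i)] at each look $t$, \ $\E[\Slack_{i,t}\mathbf 1_\G]\le10\max\{(d_i\ell)^{1/3},\sqrt\ell\}$;
\item[(ii)] for every $r\ge12\sqrt\ell$,
\[
\sum_{b=1}^N\Prob\{\G,\ \Slack_{i,t_b}>r\}\le\frac{1152\,\ell\,(d_i+3B\sqrt{d_i})}{r^3},
\]
and the sum is zero if also $r\ge4\sqrt{d_i}$.
\end{itemize}
\end{theorem}

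Making the bound in (ii) at most $\delta/2$ gives the following.

\begin{corollary}\label{cor}
For $m=1$, RLCB has radius $\max\big\{12\sqrt\ell,\ 14\,(\ell(d+3B\sqrt d)/\delta)^{1/3}\big\}$ at level $\delta$.
\end{corollary}

\begin{remark}
By (i), a one-sided guarantee costs only a logarithm of $1/\delta$. It can also be monitored frequently. Take $m=1$ and looks $1,2,\dots,B$ with $B\ge\sqrt d$. By (ii), the expected fraction of looks at which $\G$ holds and the slack exceeds $r$ is at most $4608\,\ell\sqrt d/r^3$. So the lower bound is valid at all looks, and at most of them its slack is $O(\ell^{1/3}d^{1/6}+\sqrt\ell)$.
\end{remark}

\begin{remark}
The upper bounds use only that $F$ is convex and Lipschitz, with the leader as a subgradient. They therefore hold for compact arm sets, and for $F(\theta)=\max_x\{\theta^Tx-g(x)\}$ with any known lower semicontinuous penalty $g$. As an application, let $Y\sim\mathcal N(\theta^*,I_d)$ with $\norm{\theta^*}_2\le S$, and let $h$ minimise $\frac12\norm{Y-x}_2^2+\mathrm{pen}(x)$ over $\norm x_2\le S$. The penalty need not be convex, so best subset selection is included. Given a solver for this problem, RLCB estimates ${\theta^*}^Th$, while $\norm Y_2^2-d$ estimates $\norm{\theta^*}_2^2$. Together they give the loss $\norm{h-\theta^*}_2^2$ to within $O(\sqrt d+S(d\log 2d)^{1/3})$ with probability $0.9$.
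\end{remark}

\subsection{Many groups of arms}

Small groups are covered by the ellipsoid, and there cannot be many large ones. Summing Theorem~\ref{thm:one} over the large groups gives our main upper bound.

\begin{theorem}\label{thm:many}
For every choice of arms, groups, cycle and looks, RLCB has radius
\[
\min\left\{2\sqrt D+2\sqrt{2\ell},\ \ 17\max\Big\{\sqrt\ell,\ \Big(\frac{\ell D}{\delta}\Big)^{1/3},\ \Big(\frac{\ell BD}{\delta}\Big)^{1/4}\Big\}\right\}
\]
at level $\delta$.
\end{theorem}

\begin{remark}
The guarantee is simultaneous, so the group and the look to be reported may be chosen from the data in any way. For instance, group the arms of one bandit into $m$ classes within which $\norm x_{V^{-1}}$ varies by a factor of at most two. The overall leader leads its class. It therefore receives an interval scaled by its own standard error, with $D\le md$.
\end{remark}

\subsubsection{Lower bound}

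No reporting rule improves on Theorem~\ref{thm:many} by more than a factor $O(\sqrt\ell)$ in the worst case, whatever its computational cost.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $D_0$ such that the following hold for all $\delta\le1/8$, all integers $B\ge1$ and $D,d\ge D_0$, and the looks $1,2,\dots,B$.
\begin{itemize}
\item[(i)] There are a cycle and groups with orthogonal spans, of total dimension at most $D$, for which every reporting rule has radius at least
\[
c_0\min\Big\{\sqrt D,\ (D/\delta)^{1/3}+(BD/\delta)^{1/4}\Big\}.
\]
\item[(ii)] If $\delta\le c_0\min\{1,\ d^{-1/2}+B/d\}$, there are a cycle and a single group in $\R^d$ for which every reporting rule has radius at least $\sqrt d/18$.
\item[(iii)] If $B=1$, there are a cycle and a single group of dimension at most $d$ for which every reporting rule has radius at least $c_0\min\{\sqrt d,\ d^{1/6}\delta^{-2/3}\}$.
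\end{itemize}
\end{theorem}

In these instances the arms are the words of an error-correcting code, and $\theta^*$ is a multiple of one of them. The leader is the maximum likelihood decoding, and an accurate estimate of its reward would reveal whether the decoding is correct. Near the decoding threshold, this is sometimes impossible to tell. Codes were used to create ambiguous posteriors of this kind by \citet{elder}, in adaptive data analysis. We need the following quantitative form.

\begin{lemma}\label{lem:code}
For all sufficiently large $k$, there is a set $\C\subset\{\pm1\}^k$ with the following properties.
\begin{itemize}
\item[(i)] Distinct elements have inner product at most $k/2$. A uniformly random element $c$ has mean zero and covariance $I_k$.
\item[(ii)] Let $Y_s$ be $sc$ plus an independent standard Brownian motion in $\R^k$. Let $p_s$ be the largest posterior probability of an element of $\C$, given $(Y_u)_{u\le s}$. For every integer $B\ge1$ there is $\rho>0$ such that
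\[
\Prob\Big\{\exists\, b\in\{1,\dots,B\}:\ b\rho\ge\tfrac1{20},\ p_{b\rho}\in[\tfrac14,\tfrac34]\Big\}
\ge q(k,B):=\max\Big\{\frac1{4\sqrt k},\ \frac{\min\{1,B/k\}}{3200}\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{remark}
For one group, Corollary~\ref{cor} gives radius $o(\sqrt d)$ when $\ell\,(d^{-1/2}+B/d)=o(\delta)$. Theorem~\ref{thm:lower}(ii) is the converse, up to the factor $\ell$. In particular, for small constant $\delta$, a two-sided bound that is consulted after every cycle needs radius of order $\sqrt d$ once there are $d$ cycles. This is so even though the sampling is not adaptive.
\end{remark}

\section{Conclusion and future work}

Least squares can overestimate the leader's reward by $\sqrt d$ standard errors, but nearly all of this bias can be measured from the same data, for any arm set. For groups of arms inspected repeatedly, we have determined the optimal radius up to logarithmic factors and attained it with a simple algorithm. For the leader's reward under a fixed design, the expectation of \citet{zaki} that the factor $d$ can be improved is therefore correct at moderate confidence and with moderately frequent looks. Outside this range it fails for two-sided bounds.

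The exponent for a single group at constant $\delta$ remains open between $1/6$ and $1/3$. Our upper bounds assume Gaussian noise of known variance. They apply, by conditioning, to any phase of an adaptive algorithm that computes its estimate from that phase alone. They do not cover estimates pooled over adaptively chosen pulls, and they make no claim about the sample complexity of GLUCB.

\newpage
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}

We use the rotation argument of Maurey and Pisier \citep{pisier}, with a general angle.

\begin{lemma}\label{lem:rot}
Let $f:\R^n\to\R$ be Lipschitz, let $\Phi:\R\to[0,\infty)$ be convex, and let $\epsilon,z$ be independent standard Gaussian vectors. For $\alpha>0$,
\[
\E\,\Phi\big(f(\epsilon\cos\alpha+z\sin\alpha)-f(\epsilon)\big)\le\E\,\Phi\big(\alpha\,\nabla f(\epsilon)^Tz\big).
\]
\end{lemma}

\begin{proof}
Put $\epsilon_u=\epsilon\cos u+z\sin u$ and $z_u=-\epsilon\sin u+z\cos u$. For each $u$, the pair $(\epsilon_u,z_u)$ has the law of $(\epsilon,z)$. By Fubini's theorem, $f$ is almost surely differentiable at $\epsilon_u$ for almost every $u$. Hence $f(\epsilon_\alpha)-f(\epsilon_0)=\int_0^\alpha\nabla f(\epsilon_u)^Tz_u\,du$. Apply Jensen's inequality to the uniform distribution on $[0,\alpha]$, and take expectations.
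\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Since $h$ belongs to the group,
\[
F(\theta^*+(1+\eta)\xi)\ge(\theta_t+\eta\xi)^Th=F(\theta_t)+\eta W .
\]
This is the inequality $W\le Q_\eta$.

Write $\xi=(tV)^{-1/2}\epsilon$ and $Z=(tV)^{-1/2}z$, with $\epsilon,z$ independent standard Gaussian vectors. The function
$f(y)=F\big(\theta^*+(1+\eta)(tV)^{-1/2}y\big)$
is $(1+\eta)\sigma$-Lipschitz. Choose $\alpha\in(0,\pi/3]$ with $\cos\alpha=1/(1+\eta)$. Then $(1+\eta)\sin\alpha=\sqrt{2\eta+\eta^2}\le\sqrt{3\eta}$, and
\[
\eta(\widehat Q_\eta-Q_\eta)=f(\epsilon\cos\alpha+z\sin\alpha)-f(\epsilon).
\]
On $(0,\pi/3]$ we have $\alpha\le\frac{2\pi}{3\sqrt3}\sin\alpha$, so $(1+\eta)\alpha\le\frac{2\pi}3\sqrt\eta$. Lemma~\ref{lem:rot} with $\Phi(y)=e^{\lambda y}$ gives
\[
\E\,e^{\lambda\eta(\widehat Q_\eta-Q_\eta)}\le\exp\Big(\tfrac12\lambda^2(2\pi/3)^2\sigma^2\eta\Big)\qquad\text{for all }\lambda\in\R .
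\]
Since $2(2\pi/3)^2<9$, the claim follows from the Chernoff bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Fix a group $i$ and a look $t$. Let $P$ be the orthogonal projection onto the span of $V^{-1/2}\X_i$, which has dimension $d_i$. With $\epsilon$ as above, $|W|\le\sigma\norm{P\epsilon}_2$. By Gaussian concentration, $\norm{P\epsilon}_2\le\sqrt{d_i}+\sqrt{2\ell}$ except with probability $e^{-\ell}$.

Let $\G$ be the event that, for all groups and looks,
\[
|W|\le\sigma(\sqrt{d_i}+\sqrt{2\ell})\qquad\text{and}\qquad
|\widehat Q_\eta-Q_\eta|\le3\sigma\sqrt{\ell/\eta}\quad\text{for all }\eta\in\mathcal H_i .
\]
We have $1+2|\mathcal H_i|=3+2\lceil\log_2d_i\rceil\le3d_i$. By Proposition~\ref{prop}, therefore, $\Prob\{\G^c\}\le3DNe^{-\ell}=\delta/2$.

Now $\mu-L_{i,t}=U-W$, where $U$ is the smallest of the candidates computed by RLCB. On $\G$, the ellipsoid candidate lies between $W$ and $W+2\sigma(\sqrt{d_i}+\sqrt{2\ell})$. The candidate at scale $\eta$ lies between $Q_\eta$ and $Q_\eta+6\sigma\sqrt{\ell/\eta}$, and $Q_\eta\ge W$. Both inequalities follow.
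\end{proof}

\subsection{Proof of Lemma~\ref{lem:bend}}

\begin{proof}
Put $n=d_i$ and $\bar\sigma=\max_{x\in\X_i}\norm x_{V^{-1}}$, so that $\sigma_{i,t}=\bar\sigma/\sqrt t$. Only the marginal law of each $\Gamma_t$ matters.

\emph{Reduction to a ray.} Write $P\epsilon=R\omega$, where $R\sim\chi_n$ and $\omega$ is an independent uniform unit vector in the range of $P$. The function
\[
\phi_\omega(v)=F(\theta^*+vV^{-1/2}\omega)/\bar\sigma,\qquad v\ge0,
\]
is convex and $1$-Lipschitz, and it does not depend on $t$. Let $\phi_\omega'$ be its right derivative. Put $v=R/\sqrt t$. Then $\xi^Tx=v\,\omega^TV^{-1/2}x$ for every $x\in\X_i$. The leader's affine function supports $\phi_\omega$ at $v$, which is almost surely a point of differentiability. Hence, almost surely,
\[
W=\bar\sigma v\,\phi_\omega'(v),\qquad
Q_\eta=\bar\sigma\,\frac{\phi_\omega((1+\eta)v)-\phi_\omega(v)}\eta\le\bar\sigma v\,\phi_\omega'((1+\eta)v).
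\]
Define $J_\omega(y)=\phi'_\omega((1+\eta)e^y)-\phi'_\omega(e^y)\ge0$. We have shown that
\begin{equation}\label{eq:ray}
\Gamma_t\le R\,J_\omega(\log R-\tfrac12\log t).
\end{equation}
The function $y\mapsto\phi'_\omega(e^y)$ is nondecreasing with values in $[-1,1]$, and $J_\omega$ is its increment over a step of length $\log(1+\eta)$. Therefore
\begin{equation}\label{eq:total}
\int_\R J_\omega(y)\,dy\le2\log(1+\eta)\le2\eta .
\end{equation}

\emph{The position on the ray.} Let $\psi$ be the density of $\log\chi_{n+1}$. With $\nu=n+1$,
\[
\psi(y)=\frac{\exp(\nu y-e^{2y}/2)}{2^{\nu/2-1}\,\Gamma(\nu/2)},
\]
where $\Gamma(\cdot)$ is the gamma function. This density is unimodal, with its mode at $e^{2y}=\nu$. Stirling's bound $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ gives $\max\psi\le\sqrt{\nu/\pi}\le\sqrt n$.

Weighting the law of $R$ by $R/\E R$ turns $\chi_n$ into $\chi_{n+1}$, and $\E R\le\sqrt n$. So \eqref{eq:ray} implies
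\begin{equation}\label{eq:avg}
\E[\Gamma_t]\le\sqrt n\ \E_\omega\int_\R\psi(y+\tfrac12\log t)\,J_\omega(y)\,dy .
\end{equation}
By \eqref{eq:total}, this is at most $2\eta n$, which is the first claim.

\emph{Summing over looks.} Fix $y$ and let $y_b=y+\frac12\log t_b$. Consecutive points are at least $\frac12\log(1+1/B)\ge1/(3B)$ apart. On $[y_b,y_{b+1}]$, the unimodal function $\psi$ is at least $\min\{\psi(y_b),\psi(y_{b+1})\}$. Since $\psi$ integrates to one, these $N-1$ minima sum to at most $3B$. By unimodality, they comprise all the values $\psi(y_b)$ except one largest value. Hence
\[
\sum_{b=1}^N\psi(y_b)\le\sqrt n+3B .
\]
Summing \eqref{eq:avg} over the looks and using \eqref{eq:total} proves the second claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:one} and~\ref{thm:many}}

For $1/d_i\le x\le1$, the grid $\mathcal H_i$ contains a point of $[x,2x)$. Note also that $\ell\ge1$ and $\Gamma_t\ge0$.

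\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) By Theorem~\ref{thm:valid} and Lemma~\ref{lem:bend}, the expectation is at most $2\eta d_i+6\sqrt{\ell/\eta}$ for every $\eta\in\mathcal H_i$. If $\ell\le d_i^2$, take $\eta\in[x,2x)$ with $x=(\ell/d_i^2)^{1/3}$. The bound is then at most $10(d_i\ell)^{1/3}$. Otherwise take $\eta=1$, which gives at most $8\sqrt\ell$.

(ii) If $r\ge4\sqrt{d_i}$, then on $\G$ the slack is at most $2\sqrt{d_i}+2\sqrt{2\ell}\le r/2+\sqrt2\,r/6<r$, and the sum is zero.

Otherwise $x=144\ell/r^2$ lies in $[1/d_i,1]$. Take $\eta\in\mathcal H_i\cap[x,2x)$. Then $6\sqrt{\ell/\eta}\le r/2$, so on $\G$ a slack above $r$ forces $\Gamma_t>r/2$. By Markov's inequality and Lemma~\ref{lem:bend}, the sum is at most
\[
\frac2r\cdot2\eta\,(d_i+3B\sqrt{d_i})\le\frac{1152\,\ell\,(d_i+3B\sqrt{d_i})}{r^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The first term of the minimum is a radius by Theorem~\ref{thm:valid}. Let $r$ be the second term. In Theorem~\ref{thm:one}(ii), only groups with $4\sqrt{d_i}>r$ contribute, and for these $\sqrt{d_i}\le4d_i/r$. The probability that $\G$ holds and some slack exceeds $r$ is therefore at most
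\[
\frac{1152\,\ell D}{r^3}+\frac{13824\,\ell BD}{r^4}\le\Big(\frac{1152}{17^3}+\frac{13824}{17^4}\Big)\delta<\frac\delta2 .
\]
All slacks are nonnegative on $\G$, and $\Prob\{\G^c\}\le\delta/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
\emph{The code.} Choose a uniformly random $\lceil k/10\rceil\times k$ matrix over $\mathbb F_2$, and let $M=2^{\lceil k/10\rceil}$. By Hoeffding's inequality, a fixed nontrivial combination of the rows has weight below $k/4$ with probability at most $e^{-k/8}$, and $Me^{-k/8}\to0$. The probability that some column is zero, or that two columns coincide, is at most $k^2/M\to0$. Fix a matrix for which none of these failures occurs.

Let $\C$ be the image of its row space under the coordinatewise map $y\mapsto(-1)^y$. It has $M$ elements and is a group under coordinatewise multiplication. Distinct elements differ in at least $k/4$ places. Since the columns are nonzero and distinct, the coordinates of a uniform element have mean zero and are uncorrelated. This proves (i).

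\emph{The posterior.} The posterior of $c$ at time $s$ is $\pi_s(a)\propto\exp(a^TY_s)$ for $a\in\C$. Let $\bar c_s$ be its mean. The gradient of $\pi_s(a)$ with respect to $Y_s$ is $\pi_s(a)(a-\bar c_s)$, and
\begin{equation}\label{eq:grad}
\norm{\pi_s(a)(a-\bar c_s)}_2\le2\sqrt k\,\pi_s(a)(1-\pi_s(a))\le\sqrt k/2 .
\end{equation}
Thus $p_s=\max_a\pi_s(a)$ is a $(\sqrt k/2)$-Lipschitz function of $Y_s$. Its mean is the probability that maximum likelihood decoding is correct.

Distinct codewords are at distance at least $\sqrt k$, so $1-\E p_s\le Me^{-sk/8}$. For the other direction, let $A_a$ be the decoding region of $a$. Let $\Prob_a$ and $\Prob_0$ be the laws $\mathcal N(sa,sI)$ and $\mathcal N(0,sI)$. The likelihood ratio of $\Prob_a$ to $\Prob_0$ has second moment $e^{sk}$ under $\Prob_0$. Two uses of Cauchy--Schwarz give
\[
\E p_s=\frac1M\sum_a\Prob_a(A_a)\le\frac1M\sum_a\sqrt{e^{sk}\,\Prob_0(A_a)}\le\sqrt{e^{sk}/M}.
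\]
Since $\frac1{20}<\frac{\log2}{10}<\frac18$, we conclude that
\begin{equation}\label{eq:ends}
\E p_{1/20}\to0\qquad\text{and}\qquad\E p_1\to1\qquad\text{as }k\to\infty .
\end{equation}

\emph{One look.} Let $\tilde p_s$ be $p_s$ clipped to $[\frac14,\frac34]$. By \eqref{eq:ends} and continuity, for large $k$ there is $s\in[\frac1{20},1]$ with $\E\tilde p_s=\frac12$. Let $q=\Prob\{p_s\in[\frac14,\frac34]\}$.

Multiplication by a codeword permutes $\C$ and preserves the law of the noise. So the law of $p_s$ given $c$ does not depend on $c$. Fix $c$, and write $Y_s=sc+\sqrt s\,\epsilon$ and $\tilde p_s=f(\epsilon)$. Then $\norm{\nabla f}_2\le\sqrt k/2$, and $\nabla f=0$ where $p_s\notin[\frac14,\frac34]$. Jensen's inequality and Lemma~\ref{lem:rot}, with $\alpha=\pi/2$ and $\Phi=|\cdot|$, give
\[
\frac{1-q}4\le\E|f(\epsilon)-\tfrac12|\le\E|f(z)-f(\epsilon)|\le\sqrt{\frac\pi2}\;\E\norm{\nabla f(\epsilon)}_2\le\sqrt{\frac{\pi k}8}\;q .
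\]
Hence $q\ge1/(1+\sqrt{2\pi k})\ge1/(4\sqrt k)$. Taking $\rho=s$ and $b=1$ gives the first term of $q(k,B)$. That term is the larger one when $B<200$, so assume from now on that $B\ge200$.

\emph{Many looks.} Let $T$ be the first time at which $p_s=\frac12$. The process $p_s$ is a continuous submartingale, being a maximum of martingales, and it starts at $1/M$. By Doob's inequality and \eqref{eq:ends}, $\Prob\{\frac1{20}\le T\le1\}\ge0.9$ for large $k$.

By It\^o's formula,
\[
d\pi_s(a)=\pi_s(a)(a-\bar c_s)^T(dY_s-\bar c_s\,ds).
\]
So by \eqref{eq:grad}, the martingale $\pi_s(a)$ accumulates quadratic variation at rate at most $k/4$. Put $w=\min\{1/(8k),1/B\}$. Condition on the path up to $T$, and take $a$ with $\pi_T(a)=\frac12$. By Doob's inequality, $\pi_s(a)$ leaves $[\frac14,\frac34]$ during $[T,T+w]$ with probability at most $16\cdot kw/4\le\frac12$. While $\pi_s(a)$ lies in this interval, so does $p_s$. Thus, with probability at least $0.4$,
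\begin{equation}\label{eq:stay}
\tfrac1{20}\le T\le1\qquad\text{and}\qquad p_s\in[\tfrac14,\tfrac34]\ \text{ for all }s\in[T,T+w].
\end{equation}

Now draw $\rho$ uniformly from $[2/B,4/B]$, independently of the path, and fix a path satisfying \eqref{eq:stay}. The interval $[(T+w)B/4,\ TB/2]$ contains at least $B/80-5/4\ge B/160$ integers $b$, all between $1$ and $B/2$. For each of them, the set of $\rho$ with $b\rho\in[T,T+w]$ is a subinterval of $[2/B,4/B]$ of length $w/b\ge2w/B$. These sets are disjoint, because $w<\rho$. So one of them contains $\rho$ with probability at least $Bw/160$.

Averaging over the path, some fixed $\rho$ gives the event in (ii) probability at least $Bw/400\ge\min\{1,B/k\}/3200$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Take $k$ large and $n\ge1$, and let $\C$ and $\rho$ be as in Lemma~\ref{lem:code}. Split $\R^{nk}$ into $n$ blocks of $k$ coordinates. We use two instances.
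\begin{itemize}
\item The \emph{grouped} instance has $n$ groups. Group $i$ consists of the vectors $a/\sqrt k$, $a\in\C$, placed in block $i$.
\item The \emph{product} instance has a single group. It consists of all vectors $(a_1,\dots,a_n)/\sqrt{nk}$ with $a_1,\dots,a_n\in\C$.
\end{itemize}
In each, a cycle pulls every arm once. By Lemma~\ref{lem:code}(i), $V=vI$ for some $v>0$. All arms have unit norm, so the standard error at look $t$ is $(vt)^{-1/2}$.

\medskip\noindent\textbf{Claim.} \emph{If $n\,q(k,B)\ge8\delta$, then every reporting rule has radius at least $\sqrt k/18$ on the grouped instance, and at least $\sqrt{k/n}/18$ on the product instance.}

\medskip\noindent\emph{Proof of the claim.} Draw $c_1,\dots,c_n$ independently and uniformly from $\C$, and put $\theta^*=\sqrt{\rho/v}\,(c_1,\dots,c_n)$. The blocks of $t\sqrt{\rho v}\,\theta_t$ are independent copies of the process $Y$ of Lemma~\ref{lem:code}, observed at the times $\rho t$. Since $\theta_t$ is sufficient, the codewords are independent given the rewards up to look $t$, with the posteriors described in that lemma.

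Let $\hat c_i$ be the most probable codeword in block $i$, which is almost surely unique. In both instances, the leaders are built from these codewords. Their rewards, in standard errors, are
\[
\sqrt{\rho t}\;\frac{\hat c_i^Tc_i}{\sqrt k}\quad\text{(group $i$ of the grouped instance)},\qquad
\sqrt{\rho t}\;\frac{\sum_j\hat c_j^Tc_j}{\sqrt{nk}}\quad\text{(product instance)}.
\]

Call a pair $(t,i)$ \emph{ambiguous} if $\rho t\ge\frac1{20}$ and, at look $t$, the posterior probability of $\hat c_i$ lies in $[\frac14,\frac34]$. By independence, an ambiguous pair exists with probability at least $1-e^{-n\,q(k,B)}\ge1-e^{-8\delta}$. Let $(t,i)$ be the lexicographically first one. The event that a given pair is the first is determined by the data up to its look.

Condition on those data, on the rule's randomness, and on $c_j$ for $j\ne i$. The report at look $t$ is then fixed. Each of the events $\{c_i=\hat c_i\}$ and $\{c_i\ne\hat c_i\}$ has conditional probability at least $\frac14$. On the first, $\hat c_i^Tc_i=k$. On the second, $\hat c_i^Tc_i\le k/2$. The rewards on the two events therefore differ by at least $\frac12\sqrt{k/20}$ standard errors in the grouped instance, and by at least $\frac12\sqrt{k/(20n)}$ in the product instance.

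Since $4\sqrt{20}<18$, an interval with radius below the claimed value misses the reward throughout one of the two events. Its failure probability, averaged over $\theta^*$, is then at least $\frac14(1-e^{-8\delta})$. This exceeds $\delta$, because $8\delta\le1$. Hence the guarantee fails for some $\theta^*$, and the claim is proved.

\medskip
It remains to choose $k$ and $n$. In each case below, $k$ is large when $D_0$ is large.

(i) Use the grouped instance with
\[
\Lambda=\min\Big\{D,\ \max\big\{(D/\delta)^{2/3},(BD/\delta)^{1/2}\big\}\Big\},\qquad
k=\lfloor\Lambda/6400\rfloor,\qquad n=\lfloor D/k\rfloor\ge\frac D{2k}.
\]
If $\Lambda\le(D/\delta)^{2/3}$, then $n\,q(k,B)\ge D/(8k^{3/2})\ge8\delta$. Otherwise $\Lambda\le(BD/\delta)^{1/2}$, and
\[
n\,q(k,B)\ge\frac1{6400}\min\Big\{\frac Dk,\frac{BD}{k^2}\Big\}\ge\min\{1,6400\,\delta\}\ge8\delta .
\]
The claim gives a radius of at least $\sqrt k/18$, which is of order $\sqrt\Lambda$.

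(ii) Take $k=d$ and $n=1$. If $c_0$ is small enough, the hypothesis implies $q(d,B)\ge8\delta$.

(iii) Use the product instance with $k=\lfloor\frac1{16}\min\{d,(d/\delta)^{2/3}\}\rfloor$ and $n=\lceil32\delta\sqrt k\rceil$. Then $n\,q(k,1)\ge8\delta$, and the dimension is $nk\le32\delta k^{3/2}+k\le d$. Moreover,
\[
\frac kn\ge\frac12\min\Big\{k,\ \frac{\sqrt k}{32\delta}\Big\}.
\]
The right-hand side is of order $d^{1/3}\delta^{-4/3}$ if $\delta\ge d^{-1/2}$, and of order $d$ otherwise. The claim completes the proof.
\end{proof}

\end{document}
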